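# A binomial *a priori* bound for robust counterpart optimization: Ellipsoidal sets and bounded means in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An *a priori* probabilistic bound converts the size of an uncertainty set into a guarantee on the probability of constraint violation. Guzman, Matthews and Floudas gave exponential bounds of this kind for $n$ independent perturbations in $[-1,1]$ with $|\mathbf E\xi_j|\le\mu_j$. We replace the exponential by a binomial tail, with no constant factor.

Let $\mu$ be the root mean square of the $\mu_j$, and fix $\eta\in(0,1)$. Suppose that $\mu\le1-\eta$ and that $k\le n$ is an integer with $2k-n\ge\max\{\eta n,\ n\mu+C_\eta\}$, where $C_\eta$ depends only on $\eta$ and is not computed here. Then an ellipsoidal or interval + ellipsoidal set of radius $(2k-n)/\sqrt n$ guarantees a violation probability of at most $\Pr\{\mathrm{Bin}(n,\frac{1+\mu}2)\ge k\}$, for constraints that are linear or concave in the perturbations. When the $\mu_j$ are equal, no smaller radius gives this guarantee. The closest earlier bound for these sets carries a factor of about $4.46$ and uses the largest $\mu_j$.

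## 1. Introduction

A robust counterpart protects a constraint against every perturbation in a chosen uncertainty set. Unless that set covers the whole support, the constraint can still be violated. The modeler therefore sizes the set with an *a priori* bound on the probability of violation, and any slack in the bound forces a larger set than necessary.

Ben-Tal and Nemirovski (2000) and Bertsimas and Sim (2004) gave the standard bounds for independent, bounded, symmetric perturbations. Guzman et al. (2016) treated perturbations whose means are only known to lie in intervals. Their main result, bound (GMF1), and its ellipsoidal variant (GMF1′) rest on exponential moments. So do the Bernstein approximations in Ben-Tal et al. (2009) and the general guarantees of Bertsimas et al. (2021). Exponential bounds can exceed the true probability by an unbounded factor (Talagrand, 1995).

Comparison with a binomial or normal tail recovers this factor up to a constant. Bentkus (2004) bounded unweighted sums by $e$ times a binomial tail, which covers polyhedral sets. Ellipsoidal sets are harder because the weights range over a sphere. For them, the moment comparison of Pinelis (2007) yields $2e^3/9\approx4.46$ times a binomial tail, with every $\mu_j$ replaced by the largest one.

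Under symmetry, a normal tail can be used with the factor $3.178\ldots$ (Bentkus and Dzindzalieta, 2015), or with a factor tending to 1 in the far tail (Pinelis, 2012). Recent exact results under mean constraints (Ling, 2026; Vlassis and Thomas, 2026) concern nonnegative variables and do not optimize over a sphere of weights.

We show that, in the range stated in Theorem 1, the factor for ellipsoidal sets is 1 and the largest $\mu_j$ can be replaced by the root mean square. For equal $\mu_j$, this identifies the smallest radius that achieves each binomial probability in that range. In particular, fix a common mean bound in $(0,1)$ and a tolerance below $1/2$. For all large $n$, the least valid radius is then determined to within $2/\sqrt n$.

## 2. Background

We consider one uncertain constraint and omit its index:

$$
g(x,\xi):=\sum_j a_jx_j+\sum_{j=1}^n\xi_j\hat a_jx_j-b\le0 .
$$

All results also hold for any $g$ that is continuous and concave in $\xi$. A point $x$ is *robustly feasible* for a set $U$ if $g(x,\xi)\le0$ for all $\xi\in U$.

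The ellipsoidal set (E) is $\{\|\xi\|_2\le\Omega\}$, and the polyhedral set (P) is $\{\|\xi\|_1\le\Gamma\}$. Their intersections with $[-1,1]^n$ are the interval + ellipsoidal set (IE) and the interval + polyhedral set (IP).

Throughout, we use the assumption of Theorem 1 of Guzman et al. (2016):

**(A)** The variables $\xi_1,\dots,\xi_n$ are independent, take values in $[-1,1]$, and satisfy $|\mathbf E\xi_j|\le\mu_j\le1$.

Write

$$
\mu=\Big(\frac1n\sum_j\mu_j^2\Big)^{1/2},\qquad p=\frac{1+\mu}2,\qquad B(n,k,p)=\sum_{l=k}^n\binom nl p^l(1-p)^{n-l},
$$

and, for $\mu<v<1$,

$$
I(v,\mu)=\frac{1+v}2\ln\frac{1+v}{1+\mu}+\frac{1-v}2\ln\frac{1-v}{1-\mu}.
$$

Bound (GMF1) reads

$$
\Pr\{g(x,\xi)>0\}\le\exp\Big(\inf_{\theta>0}\Big\{-\theta\Delta+\sum_{j\in\mathcal K}\ln(\cosh\theta+\mu_j\sinh\theta)\Big\}\Big).
$$

For (P) and (IP), $\Delta=\Gamma$ and $\mathcal K$ contains all indices. For (E) and (IE), $\Delta=\Omega$ and $\mathcal K$ indexes the $\lceil\sqrt n\rceil$ largest $\mu_j$.

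The variant (GMF1′) for (E) and (IE) equals $\exp(-nI(\Omega/\sqrt n,\max_j\mu_j))$ when $\max_j\mu_j<\Omega/\sqrt n<1$. It equals 1 for smaller radii.

## 3. Preliminaries

We need three lemmas. The first is the standard reduction to a half-space; compare Bertsimas et al. (2021).

**Lemma 1.** *Let $t>0$, and let $x$ be robustly feasible for (E) or (IE) with $\Omega\ge t/\sqrt n$, or for (P) or (IP) with $\Gamma\ge t$. To bound $\Pr\{g(x,\xi)>0\}$ under (A), it suffices to bound $\Pr\{\sum_j\delta_j\xi_j\ge t\}$ under (A) and*

$$
\delta_j\ge0,\qquad\sum_j\delta_j^2=n,\qquad\mathbf E\xi_j=\mu_j. \tag{1}
$$

*Proof.* Each of the four sets contains $\{\xi\in[-1,1]^n:\|\xi\|_2\le t/\sqrt n\}$. Hence the convex set $V=\{\xi\in[-1,1]^n:g(x,\xi)>0\}$ misses the ball of radius $t/\sqrt n$. By separation, some $\delta$ with $\|\delta\|_2^2=n$ satisfies $\sum_j\delta_j\xi_j\ge t$ on $V$.

Change the signs of both $\delta_j$ and $\xi_j$ wherever $\delta_j<0$. Then replace $\xi_j$ by $\xi_j+\epsilon_j(1-\xi_j)$, with $\epsilon_j\in[0,1]$ chosen to raise the mean to $\mu_j$. This does not decrease the sum. ∎

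Under (1),

$$
\sum_j(\delta_j-1)=-\frac12\sum_j(\delta_j-1)^2,\qquad
\sum_j(\mu_j-\mu)=-\frac1{2\mu}\sum_j(\mu_j-\mu)^2\quad(\mu>0). \tag{2}
$$

Put $\tau_j=\mathbf E(1-\xi_j^2)$. For real $\omega\in C^2[-1,1]$, the error formula for linear interpolation gives

$$
\frac{\tau_j}2\min\omega''\le\frac{1+\mu_j}2\omega(1)+\frac{1-\mu_j}2\omega(-1)-\mathbf E\omega(\xi_j)\le\frac{\tau_j}2\max\omega''. \tag{3}
$$

In particular, $\ln\mathbf Ee^{y\xi_j}\le f(y,\mu_j)$ (Hoeffding, 1963), where

$$
f(y,m)=\ln(\cosh y+m\sinh y).
$$

Guzman et al. (2016) used the concavity of $f$ in $y^2$. We need joint concavity in $(y^2,m^2)$, in a quantitative form.

**Lemma 2.** *Let $\theta>0$, $0<\mu<1$ and $v=f_y(\theta,\mu)$. Define*

$$
L(\delta,\nu)=f(\theta,\mu)+\frac{\theta v}2(\delta^2-1)+\frac{f_m(\theta,\mu)}{2\mu}(\nu^2-\mu^2).
$$

*There is an absolute constant $c>0$ such that, for $\delta\ge0$ and $0\le\nu\le1$,*

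$$
L(\delta,\nu)-f(\theta\delta,\nu)\ge cv^2\left[\frac{\theta^2}{1+\theta}(\delta-1)^2+\frac{\theta^2}{(1+\theta)^2}\,\frac{(\nu-\mu)^2}{\mu}\right]. \tag{4}
$$

*Proof.* By continuity, assume $\delta,\nu>0$. Follow the path

$$
y(s)^2=\theta^2(1-s+s\delta^2),\qquad m(s)^2=(1-s)\mu^2+s\nu^2,\qquad0\le s\le1,
$$

and let dots denote derivatives in $s$. Then $\ddot y=-\dot y^2/y$ and $\ddot m=-\dot m^2/m$. The left side of (4) equals $\int_0^1(1-s)(-\ddot f)\,ds$.

With $T=\tanh y$ and $N=1+mT\le2$,

$$
f_y=\frac{T+m}N,\quad f_m=\frac TN,\quad f_{yy}=\frac{(1-m^2)(1-T^2)}{N^2},\quad f_{ym}=\frac{1-T^2}{N^2},\quad f_{mm}=-\frac{T^2}{N^2}.
$$

Set $\kappa=1/y-(1-T^2)/T=1/y-2/\sinh2y$. Substitution gives

$$
\begin{aligned}
-N^2\ddot f={}&(1-T^2)\Big(\sqrt{m/T}\,\dot y-\sqrt{T/m}\,\dot m\Big)^2\\
&+\big[(1-T^2)m(T+2m)+\kappa(T+m)N\big]\dot y^2+T^2(T+2m)\frac{\dot m^2}m .
\end{aligned}
$$

The function $\kappa$ is positive, with $\kappa\sim2y/3$ at zero and $\kappa\sim1/y$ at infinity. Thus $-\ddot f\ge0$ and $\kappa\ge cT/(1+y)$. Since $(1-T^2)m+T\ge\max\{T,m\}$, the square bracket is at least $c(T+m)^2/(1+y)$.

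For $s\le1/2$ we have $y\ge\theta/2$ and $m\ge\mu/2$. It follows that $T\ge\frac12\tanh\theta\ge\theta/(2+2\theta)$ and $T+m\ge v/2$. On this interval, therefore,

$$
-\ddot f\ge cv^2\left[\frac\theta{1+\theta}\,\frac{\dot y^2}y+\frac{\theta^2}{(1+\theta)^2}\,\frac{\dot m^2}m\right].
$$

Finally, any path $w_s=\sqrt{(1-s)w_0^2+sw_1^2}$ with $w_0,w_1>0$ satisfies

$$
\int_0^{1/2}\frac{\dot w_s^2}{w_s}\,ds=\frac{(w_1^2-w_0^2)^2}{4w_0w_{1/2}(w_0+w_{1/2})}\ge\frac{(w_1-w_0)^2}{8w_0}.
$$

Applying this to $y$ and to $m$ proves (4). ∎

Note that (1) and the definition of $\mu$ give

$$
\sum_jL(\delta_j,\mu_j)=nf(\theta,\mu). \tag{5}
$$

The third lemma replaces the exponential test function. It is a rescaling of the extremal majorant of Graham and Vaaler (1981), and we include a proof for completeness. Let

$$
\beta(\zeta)=\frac\zeta{1-e^{-2\zeta}},\qquad K(u)=\frac i\pi\big[\beta(\theta+iu-i\pi)-\beta(\theta)\big]\quad(0\le u\le\pi).
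$$

Since $1/\beta(r)=\int_0^2e^{-rw}dw$, both $\beta$ and $\beta'$ are positive on the real line.

**Lemma 3.** *For $\theta>0$, the function*

$$
\psi(s)=\frac2\pi\operatorname{Re}\int_0^\pi K(u)e^{(\theta+iu)s}\,du
$$

*satisfies $\psi(s)\ge\mathbf 1\{s\ge0\}$ for all real $s$, with equality at every even integer.*

*Proof.* We have

$$
\psi(s)=\frac2{\pi^2}\operatorname{Re}\int_\theta^{\theta+i\pi}[\beta(\zeta-i\pi)-\beta(\theta)]e^{\zeta s}\,d\zeta.
$$

In the strip $0\le\operatorname{Im}\zeta\le\pi$, the only pole of $\beta(\zeta-i\pi)$ is at $0$, with residue $-i\pi/2$. For real $r\ne0$, its real part at $\zeta=r$ and its value at $\zeta=r+i\pi$ both equal $\beta(r)$.

Move the contour along the edges of the strip, to the right if $s<0$ and to the left if $s>0$. In the second case a small half-circle above the pole contributes $\pi^2/2$. The result is

$$
\psi(s)-\mathbf 1\{s\ge0\}=\frac{2(1-\cos\pi s)}{\pi^2}\times
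\begin{cases}
\int_\theta^\infty[\beta(r)-\beta(\theta)]e^{rs}dr,&s<0,\\[2pt]
\int_{-\infty}^\theta[\beta(\theta)-\beta(r)]e^{rs}dr,&s>0.
\end{cases}
$$

This is nonnegative and vanishes at nonzero even integers. The second integral is $O(1/s)$ as $s\downarrow0$, so $\psi(0)=1$ by continuity. ∎

With $\zeta=\theta+iu$, we can also write $K(u)=\beta(\zeta)/\zeta+\frac i\pi[\beta(\zeta)-\beta(\theta)]$. Hence, uniformly for bounded $\theta>0$ and $0\le u\le\pi/2$,

$$
\zeta K(u)=\beta(\theta)+O(u),\qquad K(\pi-u)=\frac{\beta'(\theta)}\pi u+O(u^2). \tag{6}
$$

For $\theta\ge1$, $|K|$ is bounded by an absolute constant, because $\beta'$ is bounded on $\{\operatorname{Re}\zeta\ge1,\ |\operatorname{Im}\zeta|\le\pi\}$.

We also use the Berry–Esseen theorem in the following form (Feller, 1971, XVI.5). Consider a sum of independent variables, each within $b$ of its mean, whose standard deviation is $\sigma>0$. Its distribution function is uniformly within $Cb/\sigma$ of the normal one with the same mean and variance, where $C$ is absolute. We write $\varphi$ and $\bar\Phi$ for the standard normal density and tail.

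## 4. *A Priori* Bounds

### 4.1. The number of uncertain parameters is arbitrary

Lemma 2 already allows the maximum in (GMF1′) to be replaced by the root mean square.

**Proposition 1.** *Assume (A) and $\mu<v<1$. If $x$ is robustly feasible for (E) or (IE) with $\Omega=v\sqrt n$, then*

$$
\Pr\{g(x,\xi)>0\}\le e^{-nI(v,\mu)}.
$$

*Proof.* Assume (1) and, by continuity, $\mu>0$. By (3), (4) and (5), $\ln\mathbf Ee^{\theta\sum_j\delta_j\xi_j}\le nf(\theta,\mu)$. Apply Markov's inequality with $\theta=\operatorname{artanh}v-\operatorname{artanh}\mu$, for which $\theta v-f(\theta,\mu)=I(v,\mu)$. ∎

**Example 1.** Let $n=100$ and $\Omega=4$. Suppose that four of the $\mu_j$ equal $0.5$ and the others vanish, so that $\mu=0.1$. Then (GMF1) is about $0.79$, (GMF1′) equals 1, and Proposition 1 gives about $0.009$.

### 4.2. The number of uncertain parameters is large

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta>0$ with the following property. Assume (A) with $\mu\le1-\eta$, and let $k\le n$ be an integer such that*

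$$
t:=2k-n\ge\max\{\eta n,\ n\mu+C_\eta\}. \tag{7}
$$

*(a) If $x$ is robustly feasible for (E) or (IE) with $\Omega\ge t/\sqrt n$, or for (P) or (IP) with $\Gamma\ge t$, then*

$$
\Pr\{g(x,\xi)>0\}\le B(n,k,p). \tag{8}
$$

*(b) Suppose that all $\mu_j$ equal $\mu$. For every smaller $\Omega$ or $\Gamma$, inequality (8) fails for some linear constraint, robustly feasible point and distribution satisfying (A).*

The proof of (a) compares a general sum with the equally weighted sum of two-point variables. Lemma 2 shows that every departure from this reference sum lowers the exponential moment. A large loss is handled by tilting and the Berry–Esseen theorem, as in Talagrand (1995) and Pinelis (2012). For a small loss we use a band-limited majorant, in the spirit of Prawitz (1972). Lemma 3 is exact for the reference sum, and every error term turns out to be a small multiple of the loss itself.

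*Proof of (b).* Put $b=\Omega\sqrt n$ or $b=\Gamma$, so that $b<t$. The constraint $\sum_j\xi_j\le b$ holds on the uncertainty set. Choose $0<a<\min\{1-\mu,(t-b)/n\}$, and let each $\xi_j$ take the values $-1$ and $1-a$ with mean $\mu$.

The upper value has probability $(1+\mu)/(2-a)>p$. The constraint fails whenever at least $k$ variables take that value, which has probability greater than $B(n,k,p)$. ∎

*Proof of (a).* By Lemma 1, assume (1). The case $\mu=0$ follows by letting positive mean bounds decrease to zero, after increasing $C_\eta$ by 1. If $k=n$, then $\sum_j\delta_j\xi_j\ge n$ forces every $\xi_j=1$, which has probability at most $\prod_j\frac{1+\mu_j}2\le p^n$.

We may therefore assume $0<\mu<v<1$, where $v=t/n$. Put

$$
\theta=\operatorname{artanh}v-\operatorname{artanh}\mu,\qquad I=I(v,\mu),\qquad B=B(n,k,p),\qquad s_0^2=n(1-v^2).
$$

Then $f_y(\theta,\mu)=v$. Since $\theta\ge v-\mu$, condition (7) gives

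$$
n\ge C_\eta,\qquad n\theta\ge C_\eta. \tag{9}
$$

Let $S_0$ be a sum of $n$ independent $\pm1$ variables with mean $\mu$. Then $B=\Pr\{S_0\ge t\}$, and $S_0-t$ is always an even integer. Below we choose bounded independent variables $X_j\ge\delta_j\xi_j$. With $S=\sum_jX_j$, it suffices to prove $P:=\Pr\{S\ge t\}\le B$.

Define

$$
M_j(\zeta)=\mathbf Ee^{\zeta X_j},\qquad M_0(\zeta)=\cosh\zeta+\mu\sinh\zeta,\qquad\chi_j(u)=\frac{M_j(\theta+iu)}{M_j(\theta)}\quad(0\le j\le n).
$$

Thus $|\chi_j|\le1$ and $\chi_0(u)=\cos u+iv\sin u$, so that $|\chi_0|\ge v$. The loss in the exponential moment is

$$
D=n\ln M_0(\theta)-\sum_{j=1}^n\ln M_j(\theta)=\sum_{j=1}^nD_j,\qquad D_j=L(\delta_j,\mu_j)-\ln M_j(\theta),
$$

where we used (5). Finally, set

$$
F(u)=e^{nI}\,\mathbf Ee^{(\theta+iu)(S-t)}=e^{-D-iut}\prod_{j=1}^n\chi_j(u),\qquad F_0(u)=e^{-iut}\chi_0(u)^n.
$$

Lemma 3 gives

$$
P\le\frac2\pi e^{-nI}\operatorname{Re}\int_0^\pi KF\,du,\qquad B=\frac2\pi e^{-nI}\operatorname{Re}\int_0^\pi KF_0\,du. \tag{10}
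$$

The formula for $\chi_0$ and Stirling's formula give, with an absolute $c>0$,

$$
|F_0(u)|\le e^{-\frac12s_0^2\sin^2u},\qquad B\ge\Pr\{S_0=t\}\ge\frac c{s_0}e^{-nI}. \tag{11}
$$

**Step 1: large $\theta$.** We show that $P\le B$ whenever $\theta\ge\Theta$, for a sufficiently large absolute constant $\Theta\ge8$. All other constants in this step are absolute and independent of $\Theta$.

Take $X_j=\delta_j\xi_j$ and put $e_j=f(\theta\delta_j,\mu_j)-\ln M_j(\theta)\ge0$. Since $v\ge\tanh\theta$, Lemma 2 yields

$$
D_j\ge c\big[\theta(\delta_j-1)^2+(\mu_j-\mu)^2/\mu\big]+e_j. \tag{12}
$$

By (11) and the boundedness of $K$, there is a constant $A\ge2$ with

$$
\frac2\pi e^{-nI}\int_0^\pi|KF_0|\,du\le AB. \tag{13}
$$

Call $j$ *regular* if $D_j\le2\ln A$. We claim that, for regular $j$ and $0\le u\le\pi$,

$$
\log\frac{\chi_j(u)}{\chi_0(u)}=(iu+a_1(u))(\delta_j-1)+a_2(u)(\mu_j-\mu)+O(D_j/\theta), \tag{14}
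$$

where $a_1,a_2=O(1/\theta)$ do not depend on $j$.

For large $\Theta$, (12) gives $|\delta_j-1|\le1/2$. Put $Y=(1-\xi_j)/2\in[0,1]$, $\zeta=\theta+iu$, and

$$
N(\zeta)=\frac{1+\mu_j}2+\frac{1-\mu_j}2e^{-2\delta_j\zeta},\qquad\gamma_\zeta(Y)=1-Y+Ye^{-2\delta_j\zeta}-e^{-2\delta_j\zeta Y}.
$$

Then $M_j(\zeta)=e^{\delta_j\zeta}N(\zeta)(1-w(\zeta))$, where $w(\zeta)=\mathbf E\gamma_\zeta(Y)/N(\zeta)$ and $w(\theta)=1-e^{-e_j}$.

The function $\gamma_\theta$ is concave, vanishes at 0 and 1, and is at least $1/2$ at $1/\theta$. Hence $\gamma_\theta(Y)\ge\frac12\min\{\theta Y,1-Y\}$. Considering $Y\le1/2$ and $Y\ge1/2$ separately, we also have

$$
|\partial_\zeta\gamma_\zeta(Y)|\le CYe^{-\theta Y}\min\{1,\theta(1-Y)\}\le\frac C\theta\min\{\theta Y,1-Y\}.
$$

Since $N(\zeta)=N(\theta)(1+O(e^{-\theta}))$, it follows that $w(\zeta)=w(\theta)(1+O(1/\theta))$. As $e_j\le2\ln A$,

$$
\log\frac{1-w(\zeta)}{1-w(\theta)}=O(e_j/\theta).
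$$

As a function of $(\delta_j,\mu_j)\in[\frac12,\frac32]\times[0,1]$, the quantity $\log(N(\zeta)/N(\theta))$ has first and second derivatives of size $O(\theta^2e^{-\theta})=O(1/\theta)$. Taylor expansion at $(1,\mu)$, together with (12), proves (14).

Suppose that every index is regular. Summing (14) and using (2) and (12) gives $F=F_0e^{-D+O(D/\theta)}$. By (10) and (13),

$$
P\le Be^{-D}\big[1+A(e^{CD/\theta}-1)\big]\le Be^{-D+ACD/\theta}\le B
$$

for large $\Theta$.

Suppose instead that some index is not regular, so that $D>2\ln A$. Each such index satisfies

$$
1+|\delta_j-1|+|\mu_j-\mu|\le CD_j,\qquad\ln|\chi_j/\chi_0|\le-\ln v\le C/\theta.
$$

The real part of (14) therefore holds as an upper bound for every index. Summing gives $|F|\le e^{-D/2}|F_0|$ for large $\Theta$, and so $P\le ABe^{-D/2}\le B$.

**Step 2: estimates for $\theta\le\Theta$.** From now on, constants may depend on $\eta$ but not on $C_\eta$, which is chosen last. Since $\mu\le1-\eta$ and $\theta\le\Theta$, we have $\eta\le v\le1-c$. In particular, $s_0$ is comparable to $\sqrt n$.

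Take $X_j=\delta_j\xi_j$ if $\delta_j\le8/\eta$, and let $X_j$ be the constant $\delta_j$ otherwise. Put

$$
d_j=(\delta_j-1)^2+\frac{(\mu_j-\mu)^2}\mu+\tau_j,\qquad R=\sum_jd_j,\qquad H=\frac D\theta.
$$

Here $R$ measures the distance from the reference sum, and $R\le5n$ by (2). We first show that

$$
H\ge c\,\theta R. \tag{15}
$$

If $\delta_j\le8/\eta$, then (3) gives $f(\theta\delta_j,\mu_j)-\ln M_j(\theta)\ge c\theta^2\delta_j^2\tau_j$. Since $\tau_j\le2\delta_j^2\tau_j+2(\delta_j-1)^2$, Lemma 2 yields $D_j\ge c\theta^2d_j$.

If $\delta_j>8/\eta$, then $f\ge0$ and $0\le f_m(\theta,\mu)\le\theta$ give

$$
L(\delta_j,\mu_j)\ge\theta(\eta\delta_j^2/2-1)\ge2\theta\delta_j.
$$

Hence $D_j\ge\frac12[L(\delta_j,\mu_j)-f(\theta\delta_j,\mu_j)]\ge c\theta^2d_j$, using $\tau_j\le(\delta_j-1)^2$. This proves (15).

Next fix $u_0\in(0,\eta/8]$, depending only on $\eta$, such that $(\ln|\chi_0|)''\le-c$ on $[0,u_0]$. Let $\Pi=[0,\Theta]+i[0,u_0]$. On $\Pi$ we have $\operatorname{Re}M_0\ge c$, and $\operatorname{Re}M_j\ge c$ whenever $\delta_j\le8/\eta$. For the remaining indices, $\log M_j(\zeta)=\delta_j\zeta$. Thus

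$$
\mathcal D(\zeta)=n\log M_0(\zeta)-\sum_{j=1}^n\log M_j(\zeta)
$$

is analytic on $\Pi$ and real on the real axis, with $\mathcal D(0)=0$ and $\mathcal D(\theta)=D$.

Let $\Pi'$ be the union of $\Pi$ and the segment $\theta+i[0,\pi]$. Then $|M_0|\ge c$ on $\Pi'$. Let $G=\{j:d_j\le\epsilon_0\}$, where $\epsilon_0>0$ is a small constant.

For $j\in G$, apply (3) to real and imaginary parts and expand at $(1,\mu)$. On $\Pi'$, the difference $M_j-M_0$ and each of its first three derivatives has the form

$$
b_1(\zeta)(\delta_j-1)+b_2(\zeta)(\mu_j-\mu)+O(d_j),
$$

with bounded coefficients independent of $j$. Choose $\epsilon_0$ so that $|M_j/M_0-1|\le1/2$. Then $\log(M_j/M_0)$ and its first three derivatives have the same form.

For $j\notin G$ we have $1+|\delta_j-1|+|\mu_j-\mu|\le Cd_j$. Hence $n-|G|\le CR$, and by (2) the linear terms sum over $G$ to $O(R)$. Writing $\Lambda=\sum_{j\in G}\log(M_j/M_0)$, we obtain

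$$
|\Lambda^{(l)}|\le CR\quad\text{on }\Pi'\qquad(0\le l\le3). \tag{16}
$$

Each index outside $G$ contributes $O(1)$ to $\mathcal D''$ and $\mathcal D'''$ on $\Pi$. Therefore

$$
|\mathcal D''|+|\mathcal D'''|\le CR\quad\text{on }\Pi,\qquad|\mathcal D'(\theta)|\le H+C\theta R\le CH. \tag{17}
$$

**Step 3: large $H$.** We find a constant $H_0$ such that $H\ge H_0$ implies $P\le B$. Put $z=\theta s_0$.

First suppose that $z\ge z_1$, where $z_1$ is a large constant. Under the tilted law, whose density is proportional to $e^{\theta S}$, the summands remain independent. Their sum has mean $t-a$ and variance $s^2$, where

$$
a=\mathcal D'(\theta),\qquad s^2=s_0^2-\mathcal D''(\theta).
$$

Let $Q\le1$ be the tilted expectation of $e^{-\theta(S-t)}\mathbf 1\{S\ge t\}$, and define $Q_0$ likewise for $S_0$. Then $P=e^{-nI-D}Q$ and $B=e^{-nI}Q_0$.

Write $\mathcal M=\bar\Phi/\varphi$. The function being averaged has total variation 2, so the Berry–Esseen theorem gives, when $s>0$,

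$$
Q\le\varphi(a/s)\,\mathcal M(\theta s+a/s)+C/s,\qquad\varphi(0)\mathcal M(z)\le Q_0+C/\sqrt n. \tag{18}
$$

By (11), $Q_0\ge c/\sqrt n$. Together with (18), this gives $Q_0\ge c/z$, and hence $1/\sqrt n\le C\theta Q_0$.

If $e^{-D}\le Q_0$, then $P\le B$. Otherwise $D\le\ln(Cz)$, and (15) gives $R/n\le C\ln(Cz)/z^2$. For large $z_1$, (17) then gives $s\ge s_0/2$ and

$$
|\theta s-z|+|a/s|\le CH/\sqrt n\le CD/z\le\min\{D/2,\ z\}.
$$

Since $|(\ln\mathcal M)'|\le1$ on $[0,\infty)$, (18) yields $Q\le Q_0e^{D/2}(1+C\theta)$. Thus $P\le Be^{-\theta H/2+C\theta}$, which is at most $B$ once $H\ge2C$.

Now fix $z_1$ and suppose that $z\le z_1$, so that $n\theta^2\le C$. Put

$$
y=t-n\mu,\qquad\sigma_0^2=n(1-\mu^2),\qquad\sigma^2=\operatorname{Var}S=\sigma_0^2-\mathcal D''(0)\le n.
$$

Taylor expansion and (17) give $y=\theta\sigma_0^2+O(1)$ and $H=\mathcal D'(0)+\frac\theta2\mathcal D''(0)+O(1)$. Using $\sqrt{1-w}\le1-w/2$, we get

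$$
(t-\mathbf ES)-\frac{y\sigma}{\sigma_0}\ge\mathcal D'(0)+\frac{y\,\mathcal D''(0)}{2\sigma_0^2}\ge H-C. \tag{19}
$$

Take $H$ large enough that the right side is positive. Since $0\le y/\sigma_0\le C$, the Berry–Esseen theorem gives, for large $n$,

$$
B\ge\bar\Phi(y/\sigma_0)-C/\sqrt n\ge c_1>0.
$$

If $\sigma^2\le c_1(t-\mathbf ES)^2$, then Chebyshev's inequality gives $P\le c_1\le B$. Otherwise $(t-\mathbf ES)/\sigma$ is bounded, and (19) gives

$$
P\le\bar\Phi\Big(\frac{t-\mathbf ES}\sigma\Big)+\frac C\sigma\le\bar\Phi(y/\sigma_0)-\frac{cH-C}\sigma.
$$

Since $\sigma\le\sqrt n$, this is at most $B$ for large $H$. Fix $H_0$ to cover both ranges of $z$.

**Step 4: $H\le H_0$.** By (9) and (15), $R\le Cn/C_\eta$. We can thus make $R/n$ as small as needed by increasing $C_\eta$. We estimate $\operatorname{Re}\int K(F-F_0)\,du$ on three intervals.

*The interval $[0,u_0]$.* With $\zeta=\theta+iu$,

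$$
F_0-F=\mathcal D(\zeta)\int_0^1F_0(u)e^{-w\mathcal D(\zeta)}\,dw.
$$

The function $h(\zeta)=\mathcal D(\zeta)/\zeta=\int_0^1\mathcal D'(r\zeta)\,dr$ satisfies $h(\theta)=H$ and $|h'|+|h''|\le CR$. Also, $h'(\theta)$ is real. By (6),

$$
K(u)\mathcal D(\zeta)=\beta(\theta)\big(H+iuh'(\theta)\big)+O(Hu+Ru^2).
$$

Write $F_0(u)e^{-w\mathcal D(\zeta)}=\rho e^{i\alpha}$. The argument of $F_0(u)$ is $n[\arctan(v\tan u)-vu]=O(nu^3)$. By (17) and $H\le H_0$,

$$
\operatorname{Re}\mathcal D(\zeta)=D+O(Ru^2),\qquad\operatorname{Im}\mathcal D(\zeta)=O(u+nu^3),\qquad0\le D\le C.
$$

Consequently, uniformly in $w$,

$$
ce^{-Cnu^2}\le\rho\le e^{-cnu^2},\qquad|\alpha|\le C(u+nu^3).
$$

Since $\beta(\theta)\ge1/2$, the real part of $K(u)\mathcal D(\zeta)\rho e^{i\alpha}$ is at least

$$
\rho\,\big[H/2-C(H+Ru)(u+nu^3)\big].
$$

Integration over $u$ and $w$ gives

$$
\operatorname{Re}\int_0^{u_0}K(F-F_0)\,du\le-\frac{cH}{\sqrt n}+\frac{CH}n+\frac{CR}{n^{3/2}}. \tag{20}
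$$

*The interval $[u_0,\pi-u_0]$.* On all of $[0,\pi]$, (16) and $|\chi_0|\ge\eta$ give $|F|\le\prod_{j\in G}|\chi_j|\le e^{CR}|F_0|$. If $G$ contains every index, then $F=F_0e^{\Lambda(\theta+iu)}$. If it does not, then $R\ge\epsilon_0$. In both cases,

$$
|F-F_0|\le CRe^{CR}|F_0|\quad\text{on }[0,\pi]. \tag{21}
$$

On $[u_0,\pi-u_0]$ we have $|K|\le C$ and $|F_0|\le e^{-cn}$. This interval therefore contributes at most $CRe^{CR-cn}\le CRn^{-3/2}$.

*The interval $[\pi-u_0,\pi]$.* Write $u=\pi-r$ with $0\le r\le u_0$. Since $t+n$ is even, $F_0(\pi-r)=\overline{F_0(r)}$. By (6),

$$
|K|\le Cr,\qquad KF_0=|KF_0|e^{i\alpha}\quad\text{with}\quad|\alpha|\le C(r+nr^3).
$$

For complex numbers $W$ and $W_0=|W_0|e^{i\alpha}$,

$$
\operatorname{Re}(W-W_0)\le|W|-|W_0|+|\alpha|\min\{|W_0|,\ |W-W_0|\}.
$$

The first alternative follows from $\cos\alpha\ge1-|\alpha|$. The second follows by comparing $W-W_0$ with $e^{-i\alpha}(W-W_0)$.

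Apply this with $W=KF$ and $W_0=KF_0$. By (21), the minimum is at most $CR|KF_0|$. Hence

$$
\operatorname{Re}\big[K(F-F_0)\big]\le Cr\,(|F|-|F_0|)_++CRr(r+nr^3)e^{-cnr^2}. \tag{22}
$$

The second term integrates to at most $CRn^{-3/2}$.

For the first term, set

$$
\ell(r)=\sum_{j\in G}\ln|\chi_j(\pi-r)|\le0,\qquad\ell_0(r)=n\ln|\chi_0(\pi-r)|,
$$

so that $|F|\le e^\ell$ and $|F_0|=e^{\ell_0}$. By (16) and $n-|G|\le CR$, the first two derivatives of $\ell-\ell_0$ are $O(R)$. Since $\ell(0)\le0=\ell_0(0)$, we get $\ell-\ell_0\le CRr$. Thus

$$
(|F|-|F_0|)_+\le e^{\ell}\min\{1,CRr\}.
$$

Because $R/n$ is small, $\ell''\le-cn$. Together with $\ell\le0$, this gives $\int_0^{u_0}e^\ell\,dr\le Cn^{-1/2}$. Moreover, $\ell\le-cnr^2+CRr\le-cnr^2/2$ whenever $r\ge2CR/(cn)$. Splitting the integral at that point gives

$$
\int_0^{u_0}r^le^{\ell(r)}\,dr\le Cn^{-1/2}\big[(R/n)^l+n^{-l/2}\big]\qquad(l=1,2).
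$$

Use $l=2$ if $R\le\sqrt n$ and $l=1$ if $R>\sqrt n$. In either case the first term of (22) also integrates to at most $CRn^{-3/2}$.

Adding the three contributions, and using $R\le CH/\theta$ from (15), we obtain

$$
\operatorname{Re}\int_0^\pi K(F-F_0)\,du\le\frac H{\sqrt n}\Big(-c+\frac C{\sqrt n}+\frac C{n\theta}\Big).
$$

By (9), this is nonpositive when $C_\eta$ is large enough. Then (10) gives $P\le B$, which completes the proof. ∎

**Corollary 1.1.** *Fix $\mu\in(0,1)$ and $\epsilon\in(0,1/2)$, and assume (A) with every $\mu_j=\mu$. Let $k$ be the least integer with $B(n,k,p)\le\epsilon$. For all sufficiently large $n$, the sets (E) and (IE) guarantee a violation probability of at most $\epsilon$ if $\Omega\ge(2k-n)/\sqrt n$. They do not if $\Omega<(2k-2-n)/\sqrt n$.*

*Proof.* By the central limit theorem,

$$
2k-n=n\mu+\big(\bar\Phi^{-1}(\epsilon)+o(1)\big)\sqrt{n(1-\mu^2)}.
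$$

Thus (7) eventually holds for both $k$ and $k-1$, with $\eta=\min\{\mu,1-\mu\}$. Apply part (a) to $k$ and part (b) to $k-1$. ∎

**Example 2.** The condition $t\ge\eta n$ cannot simply be deleted. Let $\mu=0$, let $n$ be a perfect square, and take $t=\sqrt n$, so that $\Omega=1$. The constraint $\xi_1+\xi_2\le\sqrt2$ holds on (E), and independent uniform signs violate it with probability $1/4$. However, $B(n,k,1/2)\to\bar\Phi(1)<0.16$.

**Remark 1.** Part (a) uses the means only through $\|\mathbf E\xi\|_2\le\mu\sqrt n$. By part (b), its radius is optimal under that information. When the $\mu_j$ are unequal, a bound that uses their individual values can be smaller. For polyhedral sets this can happen with (GMF1) itself and with the bound of Bentkus (2004).

**Remark 2.** Box sets $\{\|\xi\|_\infty\le\Psi\}$ are not covered. If $\Psi<1$, a single uniform sign already violates $\xi_1\le\Psi$ with probability $1/2$.

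## 5. Comparisons of *a priori* bounds

Under the hypotheses of Theorem 1, with $k<n$ and $\Omega=t/\sqrt n$, we have

$$
B(n,k,p)\le e^{-nI(t/n,\mu)}\le(\mathrm{GMF1}').
$$

For fixed $\mu<t/n<1$, Stirling's formula shows that the first inequality gains a factor of order $\sqrt n$. When the $\mu_j$ are equal, the middle expression coincides with (GMF1′), and also with (GMF1) for polyhedral sets with $\Gamma=t$. For ellipsoidal sets, (GMF1) is then larger still.

Table 1 shows the effect on the radius. Its three rows are $\sqrt{2\ln(1/\epsilon)}$, $\bar\Phi^{-1}(9\epsilon/(2e^3))$ and $\bar\Phi^{-1}(\epsilon)$.

**Table 1.** Limit as $n\to\infty$ of the required margin $(\Omega-\mu\sqrt n)/\sqrt{1-\mu^2}$, for a fixed common mean bound $\mu\in(0,1)$.

| Bound | $\epsilon=0.10$ | $\epsilon=0.05$ | $\epsilon=0.01$ | $\epsilon=0.001$ |
|---|---|---|---|---|
| (GMF1′) | 2.15 | 2.45 | 3.03 | 3.72 |
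| $(2e^3/9)\,B(n,k,p)$, from Pinelis (2007) | 2.01 | 2.28 | 2.84 | 3.51 |
| Theorem 1 | 1.28 | 1.64 | 2.33 | 3.09 |

Theorem 1 also compares the shapes of the sets. For equal $\mu_j$, the least polyhedral budget that guarantees $B(n,k,p)$ is $t$, and the least radius is $t/\sqrt n$. At these probabilities, the polyhedral set can be replaced by its inscribed ball without weakening the guarantee.

## 6. Conclusions

For independent bounded perturbations with bounded means, we replaced the exponential *a priori* bounds for ellipsoidal sets by a binomial tail with factor 1. The result holds for $\mu\le1-\eta$ at the radii $(2k-n)/\sqrt n$ that satisfy (7). When the mean bounds are equal, those radii cannot be reduced.

We have not computed $C_\eta$, so the theorem does not yet certify a particular small instance; Proposition 1 applies in every dimension. An explicit value of $C_\eta$ and the exact worst case between consecutive radii are not determined here.
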